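# Solving the Convex Ordered Set Problem with Arbitrary Convex Costs on Consecutive Differences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *convex difference problem* is to minimize $\sum_{j=1}^n C_j(x_j)+\sum_{j=1}^{n-1}H_j(x_{j+1}-x_j)$ over integers $0\le x_j\le U$. Each $C_j$ and $H_j$ is an arbitrary convex function that is finite on a given interval and can be evaluated in constant time. Ahuja and Orlin obtained an $O(n\log U)$ algorithm for the case in which $H_j$ merely enforces $x_j\le x_{j+1}$. We give a deterministic algorithm that solves the general problem exactly within the same bound, counting arithmetic operations at unit cost. The best earlier bound known to us for the general problem is $O(n^2\log U)$. We also show that deterministic algorithms need $\Omega(n\log U)$ evaluations even in the case of Ahuja and Orlin, so our bound is optimal among such algorithms. The constant in our running time is very large.

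## 1. INTRODUCTION

The subject of this paper is the *convex difference problem*:

$$\text{Minimize } F(x)=\sum_{j=1}^n C_j(x_j)+\sum_{j=1}^{n-1}H_j(x_{j+1}-x_j) \tag{1a}$$

subject to

$$x_j\in\{0,1,\dots,U\}\quad\text{for all } j=1,\dots,n, \tag{1b}$$

where $U\ge2$ and all $C_j$ and $H_j$ are convex. If $H_j(t)$ is $0$ for $t\ge0$ and $+\infty$ for $t<0$, then (1) is, after a translation, the *convex ordered set problem* of Ahuja and Orlin [1998]. Their main theorem (Theorem 5 there) solves that case in $O(n\log U)$ time.

Several other cases have fast algorithms, each of which restricts one of the two families of functions. Hochbaum and Queyranne [2003] extend the ordered set problem to partial orders and again obtain $O(n\log U)$ on a chain. Hochbaum [2001] and Kolmogorov, Pock and Rolínek [2016] treat costs $H_j$ proportional to $|t|$. Agarwal, Phillips and Sadri [2010] treat quadratic $C_j$ with bounded differences. Mo, Shalev-Shwartz and Shártov [2024] give a general recursion and implement it efficiently for particular costs. When each $C_j$ only imposes bounds, Vidal, Gribel and Jaillet [2019] obtain $O(n\log n\log U)$.

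With both families arbitrary, the earlier bounds that we know are at least quadratic in $n$. The algorithm of Ahuja, Hochbaum and Orlin [2003] takes $O(n^2\log n\log(nU))$ time on a path. Kolmogorov and Shioura [2009] use $O(n\log U)$ minimum cuts, which gives $O(n^2\log U)$. Lu and Hochbaum [2022] study the objective (1a) directly, and their bound for general convex terms is also quadratic in $n$ up to logarithmic factors. The almost-linear convex flow algorithm of Chen et al. [2022] requires barrier functions for the costs and approximates the optimal value.

We prove that the $O(n\log U)$ bound holds with no restriction on either family (Theorem 2). For the ordered set problem itself we do not lower the running time, and Theorem 3 shows that no deterministic algorithm based on evaluations can. Figure 1 summarizes the comparison.

| Functions $H_j$ (all $C_j$ arbitrary convex) | Solution | Best earlier bound known to us | This paper |
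|---|---|---|---|
| Order constraints | Integer | $O(n\log U)$, Ahuja and Orlin | $O(n\log U)$, with a matching deterministic lower bound |
| Arbitrary convex | Integer | $O(n^2\log U)$, Kolmogorov and Shioura | $O(n\log U)$ |
| Arbitrary convex | Real, within $\varepsilon$ | $O(n^2\log(nU/\varepsilon))$, the same on a finer grid | $O(n\log(nU/\varepsilon))$ |

**Figure 1. Running times for problem (1) and its real version.**

The difficulty is that rounding errors in the differences add up along the path. A scaling phase of accuracy $\Delta$ may need each difference to accuracy $\Delta/n$. We spend this precision only on stretches along which a change at the ends is felt throughout, and we keep it for later phases.

The combination of pooling and scaling comes from Ahuja and Orlin. Solving adjacent intervals with extreme boundary values before joining them is an idea of Vidal, Gribel and Jaillet. We also use a discrete maximum principle, a decomposition into layers as in threshold methods (see Hochbaum [2001]), and the entropy accounting familiar from adaptive merge sorting.

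## 2. APPLICATIONS

### 2.1 Vehicle Scheduling

In the dial-a-ride model of Ahuja and Orlin, $x_j$ is the time of the $j$th stop and $C_j$ penalizes deviation from the requested time. Travel times there are fixed, and waiting is free. In (1), $H_j$ can also charge for fast driving and for waiting with passengers on board, and it can limit the duration of a leg from both sides.

### 2.2 Production Planning

Let $x_j$ be cumulative production through period $j$. Then $H_j$ is a convex production cost with capacities, and $C_j$ is a convex cost of inventory or backlog.

### 2.3 Signal Estimation

Let $C_j$ be a convex loss for the $j$th observation and $H_j$ a convex roughness penalty. Then (1) is the generalized total variation problem of Lu and Hochbaum [2022].

## 3. PRELIMINARIES

### Assumptions

**Assumption 1.** Each $C_j$ and $H_j$ is finite and convex on a given interval of integers and is $+\infty$ elsewhere. Problem (1) has a solution of finite cost.

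**Assumption 2.** A function evaluation, an arithmetic operation and a comparison each take $O(1)$ time. So does rounding a number to an integer. (Cost values are never rounded.)

The second part of Assumption 1 can be checked in $O(n)$ time by propagating intervals.

### Normalization

Restrict the domain of $C_j$ to $[0,U]$ and that of $H_j$ to $[-U,U]$. Add a variable with domain $\{0\}$ at each end, joined to its neighbor at zero cost, and renumber. Outside its domain, redefine each function $f$ by $f(t)=f(\bar t)+M|t-\bar t|$, where $\bar t$ is the nearest point of the domain. Add $\epsilon t^2$ to each $C_j(t)$. For large $M$ and small $\epsilon>0$, all functions are convex, and every minimizer of $F$ over $\mathbb Z^n$ solves (1).

We keep $M$ and $\epsilon$ symbolic, so that costs are lexicographically ordered triples. Our algorithm only adds costs, multiplies them by reals, compares them, and uses them in objectives of linear programs. A program with a lexicographic objective is solved as three ordinary programs, each constrained to keep the previous optimal values. A symbolic run is then also a valid run for suitable real $M$ and $\epsilon$, so the proofs may treat these as real numbers.

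Finally, interpolate every function linearly between consecutive integers. Its left and right derivatives $f^-(t)$ and $f^+(t)$ can be computed in $O(1)$ time, and $\partial f(t)=[f^-(t),f^+(t)]$. The term $\epsilon t^2$ ensures that

$$C_j^+(t)<C_j^-(t')\quad\text{whenever } t'>t+1. \tag{2}$$

### Optimality Conditions

Fix an integer minimizer $x^*$. It lies in $[0,U]^n$, and $x_1^*=x_n^*=0$.

For real $x$ and $\theta$ uniform in $[0,1)$, consider the vector with entries $\lfloor x_j+\theta\rfloor$. Each coordinate and each difference is rounded to an adjacent integer without bias, so the expected cost is $F(x)$. Hence $x^*$ also minimizes $F$ over $\mathbb R^n$. There are therefore numbers $y_j^*$ with

$$y_j^*\in\partial H_j(x^*_{j+1}-x^*_j)\quad(1\le j<n),\qquad s_j^*:=y_j^*-y_{j-1}^*\in\partial C_j(x_j^*)\quad(1<j<n). \tag{3}$$

### Two Known Results

**Fact 1** (Frederickson and Johnson [1982]). *Given $m$ sorted lists with constant-time access to their entries, the $N$ smallest entries can be found deterministically in $O(m+N)$ time.*

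**Fact 2** (Zemel [1984]; see also Megiddo and Tamir [1993]). *Fix $d$. Consider a linear program whose nonnegative variables are partitioned into groups, with a prescribed sum for each group, and which has at most $d$ other constraints. It can be solved deterministically in time linear in the number of variables.*

By adding slack variables, we may also use upper bounds on the group sums.

## 4. PROPERTIES OF APPROXIMATE SOLUTIONS

This section introduces local approximate versions of (3) and compares them with $x^*$.

A *block* $B=[p,q]$ is a set of consecutive indices. Its *interior* indices satisfy $p<j<q$, and *edge* $j$ joins $j$ to $j+1$. A *guide with error $\delta$* on $B$ consists of real numbers $z_p,\dots,z_q$ and $y_p,\dots,y_{q-1}$ such that

$$H_j^-(z_{j+1}-z_j-\delta)\le y_j\le H_j^+(z_{j+1}-z_j+\delta)\quad\text{for } p\le j<q. \tag{4}$$

We write $s_j=y_j-y_{j-1}$ and often name a guide by $z$ alone. For $\rho\ge1$, a *$\rho$-guide* is a guide with error $\rho/|B|$. We call a $\rho$-guide

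- a *$\rho$-floor* if $s_j\le C_j^+(z_j)$ for all interior $j$;
- a *$\rho$-ceiling* if $s_j\ge C_j^-(z_j)$ for all interior $j$;
- a *$\rho$-trajectory* if $C_j^-(z_j-\rho)\le s_j\le C_j^+(z_j+\rho)$ for all interior $j$.

These properties survive restriction to a smaller block. A floor remains a floor when a positive constant is added to $z$. If $z$ is a $\rho$-trajectory, then $z+\rho$ is a $\rho$-floor and $z-\rho$ is a $\rho$-ceiling. The substitution $x\mapsto-x$ exchanges floors and ceilings, so every statement about floors has a mirror image.

**Lemma 1.** *Let $z$ be a $\rho$-guide on a block containing $[i,k]$, let $d=z-x^*$, and let $a$ be real.*

*(a) If $d_i,d_k\le a$, and $s_j>s_j^*$ whenever $i<j<k$ and $d_j>a$, then $d\le a+\rho$ on $[i,k]$.*

*(b) If $d_i,d_k\ge a$, and $s_j<s_j^*$ whenever $i<j<k$ and $d_j<a$, then $d\ge a-\rho$ on $[i,k]$.*

**Proof.** By symmetry it suffices to prove (a). Let $\delta$ be the error of the guide. Suppose that $d_m>a+\rho$ for some $m\in[i,k]$. Let $[i',k']$ be the maximal interval around $m$ on which $d>a$, so that $i<i'\le k'<k$. The sequence $e_j=y_j-y_j^*$ increases strictly on $[i'-1,k']$. Thus $e_m>0$ or $e_{m-1}<0$.

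In the first case $e_j>0$ for $m\le j\le k'$. By (3), (4) and convexity, $d_{j+1}\ge d_j-\delta$ for these $j$. Hence $d_{k'+1}\ge d_m-\rho>a$, a contradiction. In the second case the same argument, run to the left, gives $d_{i'-1}>a$. ■

**Lemma 2.** *If $z$ is a $\rho$-trajectory and $d=z-x^*$, then for all $i\le j\le k$ in its block,*

$$\min\{d_i,d_k,-2\rho\}-\rho\le d_j\le\max\{d_i,d_k,2\rho\}+\rho .$$

**Proof.** By (2), $s_j>s_j^*$ when $d_j>2\rho$, and $s_j<s_j^*$ when $d_j<-2\rho$. Apply Lemma 1. ■

The next lemma makes a floor more precise without changing $y$.

**Lemma 3.** *Let $(z,y)$ be a $\rho$-floor on $B$, and let $\delta=\rho/|B|$. We can compute $z'$ such that $(z',y)$ is again a floor and has either of the following properties.*

*(a) Its error is a given $\delta'\in(0,\delta]$, and $z\le z'\le z+2\rho$. This takes $O(|B|(1+\log(\delta/\delta')))$ time.*

*(b) Its error is $0$, $z'$ is integral, and $z\le z'\le z+3\rho$. This takes $O(|B|+\rho)$ time.*

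**Proof.** For each edge, (4) gives an interval $[\alpha,\beta]$ of length $2\delta$ with $H_j^-(\alpha)\le y_j\le H_j^+(\beta)$. Comparing $y_j$ with $H_j^+$ at the midpoint selects a half with the same property.

For (a), bisect until the length is at most $2\delta'$, and let $\gamma_j$ be the midpoint. Put $z'_p=z_p+\rho$ and $z'_{j+1}=z'_j+\gamma_j$. Each difference has changed by at most $\delta$, so $z\le z'\le z+2\rho$. Since $C_j^+$ is nondecreasing, $z'$ is a floor.

For (b), bisect until the length is at most $1$, which takes $O(1+\delta)$ steps per edge. The set $\Gamma_j=\{\gamma:y_j\in\partial H_j(\gamma)\}$ is an interval with integer or infinite ends, and it meets $[\alpha,\beta]$. It therefore contains $\alpha$, $\beta$ or an integer between them. Take such a point as $\gamma_j$, form $z'$ as before, and round every $z'_j$ up. The differences become $\lfloor\gamma_j\rfloor$ or $\lceil\gamma_j\rceil$, and both lie in $\Gamma_j$. ■

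## 5. SOLVING A SUBPROBLEM ABOVE FLOORS

From now on $R=128$, the *scale* $\Delta\ge R^2$ is a power of $R$, and $\rho=\Delta/R^2$. Thus $\rho$ is a positive integer. We call a $\rho$-floor $z$

- *usable* if $x^*-11\Delta\le z\le x^*+4\rho$ on its block;
- *distant* if $x^*-11\Delta\le z\le x^*-5\Delta$ on its block.

Usable and distant ceilings are the mirror images. This section proves the following result.

**Theorem 1.** *Let $J=[p,q]$ be divided into $r$ blocks, each given with a usable floor, and let $z$ be the concatenation of these floors. Let $a$ and $b$ be integers, equal if $p=q$, with*

$$z_p+3\rho\le a\le x_p^*+3\Delta,\qquad z_q+3\rho\le b\le x_q^*+3\Delta .$$

*We can compute a $\rho$-guide $w$ on $J$ with $w_p=a$ and $w_q=b$ such that:*

*(i) for all $j\in J$,*

$$\min\{a-x_p^*,\,b-x_q^*,\,-2\rho\}-\rho\le w_j-x_j^*\le\max\{a-x_p^*,\,b-x_q^*,\,7\rho\}+\rho;$$

*(ii) if $w_j>z_j+3\rho$ for all interior $j$, then $w$ is a $\rho$-trajectory.*

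*The time is $O(|J|)$ if $r\le3$, and $O(|J|+r\Delta^3)$ otherwise.*

### The Rounded Subproblem

We first refine the floors and round the functions $H_j$. There are two cases. In both, $z'$ is the concatenation of the refined floors and $g_j=z'_{j+1}-z'_j$.

*Case 1: $r\le3$.* Put $\delta=\rho/|J|$ and refine each floor to error $\delta$ by Lemma 3(a). This takes $O(|J|)$ time, since $|B|\log(|J|/|B|)\le|J|$. Let $\tilde H_j$ be a continuous function that, for $i=1,2,\dots$, has slope $H_j^+(g_j+i\delta)$ on $[g_j+(i-1)\delta,\,g_j+i\delta]$ and slope $H_j^-(g_j-i\delta)$ on $[g_j-i\delta,\,g_j-(i-1)\delta]$. It is convex, and its subgradients at $t$ lie in $[H_j^-(t-\delta),H_j^+(t+\delta)]$.

*Case 2: $r\ge4$.* Refine each floor by Lemma 3(b), in $O(|J|+r\rho)$ time. Put $\delta=1$ and $\tilde H_j=H_j$.

In both cases $z\le z'\le z+3\rho$, and $\tilde H_j$ is linear between consecutive points of $g_j+\delta\mathbb Z$. For each edge inside a block, the floor satisfies $y_j\in\partial\tilde H_j(g_j)$.

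Let $K=15R^2$ and $N=K\rho/\delta$. Thus $N=O(|J|)$ in Case 1 and $N=O(\Delta)$ in Case 2. Let $\tilde C_j$ be a continuous function on $[z'_j,z'_j+K\rho]$ with slope $C_j^+(z'_j+k\rho)$ on the $k$th *band* $[z'_j+(k-1)\rho,\,z'_j+k\rho]$, and let it be $+\infty$ elsewhere. The *rounded subproblem* is

$$\text{Minimize }\sum_{p<j<q}\tilde C_j(w_j)+\sum_{p\le j<q}\tilde H_j(w_{j+1}-w_j)\quad\text{subject to } w_p=a,\ w_q=b. \tag{5}$$

Note that $a-z'_p$ and $b-z'_q$ lie in $[0,K\rho]$.

### One Block

Write $w=z'+u$, and consider a block $B=[p',q']$ with $p'<q'$ and floor $(z',y)$. Define

$$c_j(t)=\tilde C_j(z'_j+t)-\tilde C_j(z'_j)-s_jt,\qquad h_j(t)=\tilde H_j(g_j+t)-\tilde H_j(g_j)-y_jt .$$

The subtracted linear terms telescope. Up to a constant, the terms of (5) for the edges and interior indices of $B$ therefore sum to $y_{q'-1}u_{q'}-y_{p'}u_{p'}+G(u)$, where

$$G(u)=\sum_{p'<j<q'}c_j(u_j)+\sum_{p'\le j<q'}h_j(u_{j+1}-u_j).$$

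Each $h_j$ attains its minimum $0$ at $0$. Because $z'$ is a floor, the slopes of $c_j$ on the bands satisfy $0\le\sigma_{j1}\le\dots\le\sigma_{jK}$. For $\alpha,\beta\in[0,K\rho]$, let $V(\alpha,\beta)$ be the minimum of $G$ over $u\in[0,K\rho]^B$ with $u_{p'}=\alpha$ and $u_{q'}=\beta$.

**Lemma 4.** *In $O(|B|+N)$ time we can build a linear program of the form in Fact 2, with $O(N)$ variables and $d=2K+2$, in which $\alpha$ and $\beta$ occur only as right-hand sides and whose value is $V(\alpha,\beta)$. An optimal solution yields a minimizer $u$ in $O(|B|+N)$ time.*

**Proof.** The *valley* of a sequence $v$ is the sequence $v'_j=\max\{\min_{i\le j}v_i,\ \min_{i\ge j}v_i\}$. It has the same end values as $v$ and satisfies $\min v\le v'\le v$. It is first nonincreasing and then nondecreasing. Each of its increments lies between $0$ and the corresponding increment of $v$.

Give each edge $j$ a list of $N$ *rising items* and a list of $N$ *falling items*. The price of the $i$th rising item is the slope of $h_j$ on $[(i-1)\delta,i\delta]$. The price of the $i$th falling item is minus the slope on $[-i\delta,-(i-1)\delta]$. Prices are nonnegative and nondecreasing along each list. We do not write these lists out.

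Introduce a variable $\xi_{ek}\ge0$ for each item $e$ and band $k$, with $\sum_k\xi_{ek}\le\delta$, and a variable $\xi_{0k}\in[0,\rho]$ for each band. Abbreviate

$$u_{jk}=\xi_{0k}+\sum_{e\text{ falling, on an edge }i\ge j}\xi_{ek}+\sum_{e\text{ rising, on an edge }i<j}\xi_{ek}.$$

The other constraints are

$$u_{p'k}\le\rho,\quad u_{q'k}\le\rho\quad(1\le k\le K),\qquad\sum_ku_{p'k}=\alpha,\qquad\sum_ku_{q'k}=\beta. \tag{6}$$

The objective is $\sum_{e,k}\mathrm{price}(e)\,\xi_{ek}+\sum_{p'<j<q'}\sum_k\sigma_{jk}u_{jk}$.

*The value is at most $V$.* Replacing a minimizer $u$ by its valley does not increase $G$, so assume that $u$ is its own valley. Cut it into layers $u_{jk}=\min\{\rho,\max\{0,u_j-(k-1)\rho\}\}$. All layers attain their minimum at a common index, and we let $\xi_{0k}$ be the value of layer $k$ there. On each edge all layers move in the same direction, by at most $N\delta$ in total. Assign these movements to the cheapest items of that edge and direction. The result is feasible and costs $G(u)$.

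*The value is at least $V$.* Given a feasible $\xi$, let $(u'_{jk})_j$ be the valley of $(u_{jk})_j$, and put $u_j=\sum_ku'_{jk}$. Then $u$ has end values $\alpha$ and $\beta$. By (6), $0\le u'_{jk}\le\rho$, so

$$c_j(u_j)\le\sum_k\sigma_{jk}u'_{jk}\le\sum_k\sigma_{jk}u_{jk}.$$

Also, $u_{j+1}-u_j$ is at most the total amount on the rising items of edge $j$, and at least minus the total on its falling items. So $h_j(u_{j+1}-u_j)$ is at most the price paid on that edge. Thus $G(u)$ is at most the cost of $\xi$. This also shows how to recover $u$.

*Reducing the size.* The objective coefficient of $\xi_{ek}$ is the price of $e$ plus a prefix or suffix sum of the $\sigma_{jk}$, and this sum depends only on the edge, the direction and $k$. For a fixed band and direction, the coefficients thus form $|B|-1$ sorted lists with constant-time access. Use Fact 1 to keep only the $N$ variables with the smallest coefficients, for each band and direction.

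By (6), the total amount in one direction, over all bands, is at most $K\rho=N\delta$. Any amount on a discarded variable can therefore be moved to spare capacity of the $N$ items kept for the same band and direction. This preserves (6) and does not increase the cost. ■

### Proof of Theorem 1

The case $p=q$ is trivial. Otherwise we first solve (5).

In Case 1, combine the programs of Lemma 4 for the blocks with more than one index, treating their end values as variables. What remains of (5) consists of linear terms, at most four functions $\tilde C_j$ at ends of blocks, and at most two functions $\tilde H_j$ between blocks. Each of these functions has $O(N)$ relevant linear pieces. It can be represented by one bounded variable per piece and one equation. Fact 2 now solves (5) in $O(|J|)$ time.

In Case 2, all breakpoints and bounds in (5) are integers. By the rounding argument of Section 3, (5) has an integer optimum. For each block, build the program of Lemma 4 once and solve it for all $(N+1)^2$ integer pairs $(\alpha,\beta)$. Dynamic programming over the values at the ends of the blocks then finds optimal end values, and Lemma 4 fills in the interiors. The time is $O(|J|+r\Delta^3)$.

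Let $w$ be the optimum found. There are new multipliers $y_j\in\partial\tilde H_j(w_{j+1}-w_j)$ with $s_j=y_j-y_{j-1}\in\partial\tilde C_j(w_j)$ for all interior $j$. We find them in $O(|J|)$ time by propagating the interval of possible values of $y_j$ from left to right and substituting back. By the choice of $\tilde H_j$, the pair $(w,y)$ is a $\rho$-guide. By the choice of $\tilde C_j$,

$$s_j\ge C_j^-(w_j)\ \text{ if } w_j>z'_j,\qquad s_j\le C_j^+(w_j+\rho)\ \text{ if } w_j<z'_j+K\rho. \tag{7}$$

Since $z'\le x^*+7\rho$, the first part of (7) and (2) give $s_j>s_j^*$ whenever $w_j-x_j^*>7\rho$. Lemma 1(a) yields the upper bound in (i). In particular $w-z'\le14\Delta+\rho<K\rho$, so the second part of (7) holds at every interior index. Then $s_j<s_j^*$ whenever $w_j-x_j^*<-2\rho$, and Lemma 1(b) yields the lower bound in (i). Under the hypothesis of (ii), both parts of (7) hold at all interior indices, so $w$ is a $\rho$-trajectory. ■

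## 6. THE SCALING ALGORITHM

Let $\Delta_0$ be the smallest power of $R$ that is at least $U$, and let $S=\Delta_0^3$. The *$\Delta$-phase* starts with

- an integer estimate $\hat x$ with $\|\hat x-x^*\|_\infty\le\Delta$; and
- a partition of $[1,n]$ into blocks, each with a distant floor or a distant ceiling.

It produces an estimate with error at most $\Delta/R$, together with a coarser partition. This partition is used *two* phases later, when the estimate is precise enough to extract distant guides from it. In the first two phases the blocks are single indices, with floors $z_j=\hat x_j-6\Delta$. Figure 2 outlines the algorithm, and we then explain its steps.

```
algorithm convex difference;
begin
    Δ := Δ0;  x̂ := 0;
    while Δ ≥ R² do
    begin
        form the initial blocks (singletons, or by Lemma 5);
        compute an upper and a lower trajectory on each block;
        declare all boundaries between blocks open;
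        for t := 0 to log₂ S, while an open boundary remains, do
            for each open boundary, from left to right, do
                if both adjacent blocks have at most 2^t indices then
                    merge them, or find an anchor and close the boundary;
        recompute x̂ between consecutive anchors;
        Δ := Δ/R;
    end;
    minimize F over the integer x with ‖x − x̂‖∞ ≤ Δ
        by dynamic programming;
end;
```

**Figure 2. The scaling algorithm.**

### Upper and Lower Trajectories

An *upper trajectory* $\overline w$ on a block is a $\rho$-trajectory that equals $\hat x+2\Delta$ at both ends. A *lower trajectory* $\underline w$ is one that equals $\hat x-2\Delta$ at both ends. Lemma 2 gives

$$-3\rho\le\overline w-x^*\le3\Delta+\rho,\qquad-3\Delta-\rho\le\underline w-x^*\le3\rho. \tag{8}$$

Hence $\underline w+\rho$ is a usable floor and $\overline w-\rho$ is a usable ceiling.

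On an initial block with a distant floor $z$, apply Theorem 1 once with each of these two choices of end values. By (i), both results satisfy $w\ge x^*-3\Delta-\rho>z+3\rho$. By (ii), both are trajectories. A distant ceiling is handled symmetrically. This step takes $O(n)$ time in all.

### Merging and Anchors

An *anchor* is an index $j$ together with an integer $a_j$ such that

$$x_j^*+7\rho\le a_j\le x_j^*+78\rho. \tag{9}$$

In every phase, the indices $1$ and $n$ are anchors with value $7\rho$.

Consider an attempt to merge two adjacent blocks with union $J$. Let $\overline w$ and $\underline w$ denote their concatenated upper and lower trajectories. Apply Theorem 1 on $J$ with the floors $\underline w+\rho$ and end values $\hat x+2\Delta$, and call the result $\overline v$. Apply its mirror image with the ceilings $\overline w-\rho$ and end values $\hat x-2\Delta$, and call the result $\underline v$. Put

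$$\mu_j=\min\{\overline v_j,\overline w_j\},\qquad\nu_j=\max\{\underline v_j,\underline w_j\}.$$

By (8) and Theorem 1(i), $\mu_j\ge x_j^*-3\rho$ and $\nu_j\le x_j^*+3\rho$. There are two outcomes.

*Failure.* If $\mu_j-\nu_j\le64\rho$ for some $j\in J$, then $a_j=\lceil\mu_j\rceil+10\rho$ satisfies (9). We record this anchor and close the boundary for the rest of the phase. The two blocks are unchanged.

*Success.* Otherwise $\overline v>\underline w+64\rho$ and $\underline v<\overline w-64\rho$ throughout $J$. By Theorem 1(ii), $\overline v$ and $\underline v$ are trajectories. We make $J$ a block with these as its upper and lower trajectories.

An attempt takes $O(|J|)$ time. The rule for success gives the following property.

**Property 1.** *On a block formed by a merge, the upper trajectory exceeds the lower one by more than $64\rho$ at every index.*

### The New Estimate

After the merging, let $p<q$ be consecutive anchors. Apply Theorem 1 on $[p,q]$ with end values $a_p$ and $a_q$, using the floors $\underline w+\rho$ of the final blocks restricted to $[p,q]$. The end values are permitted by (8) and (9). Part (i) gives $-3\rho\le w-x^*\le79\rho$. We set $\hat x=\lceil w\rceil$ on $[p,q]$. The new error is at most $79\rho<\Delta/R$.

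### Reusing the Blocks

**Lemma 5.** *Suppose that $\|\hat x-x^*\|_\infty\le\Delta$. From the final blocks of the $R^2\Delta$-phase we can compute, in $O(n)$ time, a partition into blocks with distant floors or ceilings for the scale $\Delta$. Each old block is cut into at most $\kappa$ parts, where $\kappa$ is an absolute constant.*

**Proof.** In the old phase, the parameter $\rho$ was equal to the present $\Delta$. We first cut each old block into at most three intervals, each having a $\Delta$-floor $z$ with

$$18\Delta\le x^*-z\le11R^2\Delta, \tag{10}$$

or a $\Delta$-ceiling with the mirror property.

For a block that was not formed by a merge, the old distant guide suffices. For any other block, let $I$ be the smallest interval containing all $j$ with $\overline w_j\le\hat x_j+20\Delta$; it may be empty. Outside $I$, the ceiling $\overline w-\Delta$ is at least $x^*+18\Delta$. On $I$, Lemma 2 gives $\overline w\le x^*+22\Delta$, so by Property 1 the floor $\underline w+\Delta$ is at most $x^*-41\Delta$. The upper bound in (10) follows from (8) for the old phase.

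Now consider one such interval $B$, say with a floor. Refine it to a $\rho$-floor by Lemma 3(a). This takes $O(|B|)$ time because $\Delta/\rho=R^2$. Afterwards $\phi=x^*-z$ lies in $[16\Delta,11R^2\Delta]$.

Scan $B$ from left to right, cutting it greedily into maximal pieces on which $\hat x-z$ varies by at most $4\Delta$. On each piece, add the constant $\min(\hat x-z)-6\Delta$ to $z$. This constant is positive, so the result is a floor. It satisfies $6\Delta\le\hat x-z\le10\Delta$ and is therefore distant.

It remains to count the pieces. Before the shifts, (2) gives $s_j<s_j^*$ at all interior indices of $B$. By Lemma 1(b),

$$\phi_j\le\max\{\phi_i,\phi_k\}+\rho\quad\text{for } i\le j\le k.$$

Let $m$ minimize $\phi$ on $B$. Then $\phi_j\le\phi_k+\rho$ whenever $m\le j\le k$.

On a piece together with the first index of the next piece, $\hat x-z$ varies by more than $4\Delta$, so $\phi$ varies by more than $2\Delta$. If the piece lies to the right of $m$, it follows that $\phi$ grows by more than $2\Delta-2\rho\ge\Delta$ from its first index to the first index of the next piece. This can happen at most $11R^2$ times. In the same way, $\phi$ falls by more than $\Delta$ across each piece to the left of $m$. So there are $O(R^2)$ pieces. ■

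### Worst-Case Complexity

A merge joins two blocks with at most $S$ indices each, so no block ever has more than $2S$ indices. Define the potential of a partition by

$$\Phi=\sum_B|B|\log_2|B|,\qquad\text{so that}\quad0\le\Phi\le n\log_2(2S).$$

**Lemma 6.** *A phase whose initial and final partitions have potentials $\Phi$ and $\Phi'$ takes $O(n+\Phi'-\Phi)$ time.*

**Proof.** Call the pass of the merging loop with parameter $t$ *round $t$*. After round $t$, every open boundary is adjacent to a block with more than $2^t$ indices. So at most $2n/2^t$ boundaries remain open, and scanning them takes $O(n)$ time over all rounds.

*Failed attempts.* A failure closes a boundary between two final blocks. Its cost is at most proportional to their combined size. Failures therefore cost $O(n)$ in total.

*Successful attempts.* Suppose that round $t\ge1$ joins the consecutive blocks $B_1,\dots,B_m$ into one. The scan goes from left to right, so $|B_1|+\dots+|B_{m-1}|\le2^t$. Among any two consecutive blocks of this list, one has more than $2^{t-1}$ indices. Hence $m\le4$. In round $0$ we have $m\le2$. An index thus takes part in at most three merges per round.

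If the initial block of an index is $B$ and its final block is $B'$, it takes part in a merge in round $t$ only if $|B|\le2^t<2|B'|$. There are at most $2+\log_2(|B'|/|B|)$ such rounds. Summing over the indices bounds the cost of all successes by $O(n+\Phi'-\Phi)$.

*The new estimate.* The intervals between consecutive anchors have total size at most $2n$. Those that meet at most three blocks cost $O(n)$ together.

Suppose that such an interval meets $r\ge4$ blocks. Its $r-2$ middle blocks contain no anchor. A closed boundary has an anchor in one of its two adjacent blocks, so the $r-3\ge r/4$ boundaries between middle blocks are open. At most $2n/S$ boundaries are open at the end of the merging. The values of $r$ for these intervals therefore sum to at most $8n/S$. By Theorem 1 they cost $O(n+n\Delta^3/S)=O(n)$. ■

There are $O(\log U)$ phases. By the concavity of the logarithm, cutting every block into at most $\kappa$ parts lowers the potential by at most $n\log_2\kappa$. Sum the differences $\Phi'-\Phi$ separately over the odd and the even phases. Each sum telescopes to at most

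$$n\log_2(2S)+O(\log U)\cdot n\log_2\kappa=O(n\log U).$$

When the loop ends, $\Delta\le R$ and $\|\hat x-x^*\|_\infty\le\Delta$. The final dynamic program considers at most $2R+1$ values per variable, so it takes $O(n)$ time. Its search space contains $x^*$, so its output is optimal. This establishes our main result.

**Theorem 2.** *Under Assumptions 1 and 2, the scaling algorithm deterministically finds an optimal integer solution of the convex difference problem in $O(n\log U)$ time.*

We have not tried to reduce the constants. The parameter $d$ in our use of Fact 2 is of the order of $10^6$, and the constant hidden in Fact 2 grows rapidly with $d$. Theorem 2 is a statement about asymptotic complexity, not a practical proposal.

## 7. SPECIAL CASES AND REAL SOLUTIONS

### Bounded Differences

Let $H_j$ be $0$ on an integer interval $[l_j,u_j]$ and $+\infty$ elsewhere. Theorem 2 then minimizes any separable convex loss subject to $l_j\le x_{j+1}-x_j\le u_j$ in $O(n\log U)$ time. This covers integer Lipschitz isotonic regression under every convex loss.

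### The Ordered Set Problem

Taking $[l_j,u_j]=[0,U]$ recovers the theorem of Ahuja and Orlin. Already in this case the running time is best possible, even when $U$ is much smaller than $n$. The proof is in the Appendix.

**Theorem 3.** *Let $n\ge2$ and $U\ge16$. A deterministic algorithm that solves the integer convex ordered set problem on $[0,U]$, and learns about the functions $C_j$ only by evaluating them, needs at least $\lfloor n/2\rfloor(\lfloor\log_4U\rfloor-1)$ evaluations in the worst case.*

### Real Solutions

Suppose that each function is continuous and convex on a given closed interval with integer ends, and can be evaluated at rational points in $O(1)$ time. Suppose also that the problem is feasible.

With the differences as additional variables, the problem is separable and convex in $2n-1$ variables, and its constraint matrix is totally unimodular. For such a problem with integer right-hand sides, every optimal integer solution is within the number of variables, in the maximum norm, of some optimal real solution (Hochbaum and Shanthikumar [1990]). Applying Theorem 2 on the grid of spacing $1/\lceil2n/\varepsilon\rceil$ gives the following result.

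**Theorem 4.** *Under these conditions and Assumption 2, for $0<\varepsilon\le1$, a feasible point within $\varepsilon$ in the maximum norm of an optimal real solution can be found in $O(n\log(nU/\varepsilon))$ time.*

## APPENDIX

**Proof of Theorem 3.** We adapt the classical nested-interval construction for a single convex function (see Braun, Guzmán and Pokutta [2014]).

Let $h=\lfloor\log_4U\rfloor$ and $\lambda=5n$. Form a binary tree of intervals with root $[0,4^h]$. An interval $I$ of length $4^k\ge4$ has its second and third quarters as children. For such an $I$, define three continuous functions that vanish outside $I$ and have the following slopes on its four quarters:

$$\psi_I:\ \lambda^k(-3,-1,1,3),\qquad\varphi_I^L:\ n\lambda^k(-3,1,1,1),\qquad\varphi_I^R:\ n\lambda^k(-1,-1,-1,3).$$

An instance is specified by a path $I_0\supset I_1\supset\dots\supset I_h$ from the root to a leaf, and by indices $j_0,\dots,j_{h-1}$. Let $\varphi_i$ be $\varphi_{I_i}^L$ if $I_{i+1}$ is the left child of $I_i$, and $\varphi_{I_i}^R$ otherwise. On $[0,4^h]$ put

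$$C_j=\sum_I\psi_I+\sum_{i:\,j_i=j}\varphi_i .$$

Continue all $C_j$ beyond $4^h$ with a common large slope.

Every breakpoint inside $(0,4^h)$ separates two quarters of a unique tree interval, say of length $4^k$. The slope of $C_j$ increases there by at least $2\lambda^k-(6+3n)\lambda^{k-1}>0$. So each $C_j$ is convex. Moreover, $n\psi_{I_i}+\varphi_i$ is constant on $I_{i+1}$. Hence $\sum_jC_j$ is constant on $I_h$, and its integer minimizers are exactly the two ends of $I_h$.

Finally, subtract $M't$ from $C_1(t)$ and add $M't$ to $C_n(t)$. For a large $M'$, common to all instances, every optimal solution has $x_1=x_n$. It is therefore constant and equal to an end of $I_h$.

An adversary now works in stages $i=0,\dots,h-2$. At the start of stage $i$, it has fixed $I_0,\dots,I_i$ and $j_0,\dots,j_{i-1}$. Fewer than $n/2$ evaluations have been made in the interior of $I_i$. It answers the next $\lfloor n/2\rfloor$ evaluations using only the terms fixed so far.

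At that point fewer than $n$ evaluations lie in the interior of $I_i$, so some function has never been evaluated there. The adversary takes its index as $j_i$. It takes as $I_{i+1}$ a child whose interior contains fewer than $n/2$ evaluations. All earlier answers remain valid, because $\varphi_i$ vanishes outside the interior of $I_i$.

Suppose that the algorithm stops during stage $i$. Some function has not been evaluated in the interior of $I_i$, and all remaining terms $\varphi_i,\dots,\varphi_{h-1}$ can be assigned to it. The path can thus be completed through either child of $I_i$, consistently with every answer. Since $i\le h-2$, the two completions have disjoint sets of optimal solutions, and the output is wrong for one of them. A correct algorithm must therefore complete all $h-1$ stages. ■
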